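# DP-SGD with a Sublinear Backward Pass: The Optimal Exponent at Fixed Depth

Claude

*Autonomous unpublished manuscript*

Efficient implementations of differentially private SGD (DP-SGD) have made per-sample gradient norms cheap, but they still backpropagate through all $T$ tokens of every example. We show that this is unnecessary for networks of fixed depth whose Jacobians have known norm bounds. For a network with $L$ stages, our method DP-SGD-RB runs one exact forward pass and then backpropagates through only $\tilde O(\kappa^{2/L}T^{1-1/(2L)})$ tokens per stage in expectation. Here $\kappa$ measures how loose the norm bounds are.

For every $\kappa$, the method keeps the moments-accountant guarantee of DP-SGD, up to an arbitrarily small increase in the noise and in $\delta$. For fixed $L$ and $\kappa\le T^{1/4-\Omega(1)}$, its backward work is a vanishing fraction of one ordinary backward pass. By a reduction from Forrelation, we also prove that the exponent $1-1/(2L)$ is optimal for estimating the clipped gradient with bounded variance and black-box access to the stages. The results are asymptotic in $T$.

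## 1 Introduction

Differential privacy (DP) limits what a trained model can reveal about any one example (Dwork et al., 2006). In deep learning it is usually obtained with DP-SGD (Abadi et al., 2016). This algorithm replaces each per-sample gradient $g$ by $\mathrm{clip}(g)=\min(1,C/\|g\|)\,g$ and adds Gaussian noise to the sum.

Much work has gone into the cost of the norm $\|g\|$. Fast Gradient Clipping (Lee and Kifer, 2021) and Ghost Clipping (Li et al., 2021) compute it in an additional backward pass. Book-keeping (Bu et al., 2023) merges the two passes. For long contexts, Ullah et al. (2026) introduced DP-SGD-RC, which replaces the norm by a stochastic trace estimate. They asked for further savings, or for lower bounds.

All of these methods need at least one exact backward pass. Yet DP-SGD immediately adds noise to the result of that pass, and the noise in each coordinate is typically as large as an entire clipped gradient. We ask how much backpropagation a private step really needs.

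Unbiased sparse approximations to backpropagation are well known. The difficulty is that they make the gradient much longer, so that clipping removes most of the signal. We show that, for a suitable sparsification, it suffices to clip the *mean* of the approximate gradient.

### 1.1 Contributions

We measure cost in *token VJPs*. One token VJP backpropagates one token through one stage, such as a transformer block. Section 3 gives the model.

**DP-SGD with randomized backpropagation.** Given norm bounds on the $L$ stages, DP-SGD-RB uses $\tilde O(L\kappa^{2/L}T^{1-1/(2L)})$ token VJPs per example in expectation, including the cost of clipping (Theorem 2). With high probability, its clipping weight is within a factor $1-\eta$ of the exact one, for a chosen $\eta>0$. Given this weight, the update is unbiased.

**Privacy analysis.** An example's contribution can be polynomially longer than $C$. Nevertheless, if the sparsification stays secret, the standard moments accountant applies with noise multiplier $\sigma/\sqrt{1+\eta}$ and a negligible addition to $\delta$ (Theorem 1). Loose norm bounds slow the method down but do not affect this guarantee.

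**Lower bounds.** For fixed $L$, every black-box algorithm that estimates the clipped gradient with small constant bias and bounded variance needs $\tilde\Omega(T^{1-1/(2L)})$ token VJPs, even when $\kappa\le2$. If its contribution has length $O(C)$, it needs $\Omega(T)$ (Theorem 3).

**Table 1.** Backward work per example. In the last two columns $L,\kappa,\eta,\sigma$ and $\varepsilon$ are constant.

| | Fast / Ghost Clipping, DP-SGD-RC | Book-keeping, non-private SGD | **DP-SGD-RB** | **Black-box lower bound** |
|---|---|---|---|---|
| Token VJPs | $2LT$ | $LT$ | $\tilde O(T^{1-1/(2L)})$ | $\tilde\Omega(T^{1-1/(2L)})$ |

## 2 Related Work

Béthune et al. (2024) avoid clipping by calibrating the noise to a Lipschitz bound on the gradient. We use the same kind of bound, but calibrate the noise to $C$. Zeroth-order methods (Tang et al., 2024) avoid backpropagation altogether, at the price of moving in only a few random directions per step.

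Outside privacy, unbiased sparsification has been applied to gradients (Wangni et al., 2018) and within backpropagation (Wiedemann et al., 2020; Oktay et al., 2021; Bakong et al., 2026). Our rounding step is of this standard kind.

**Comparison with DP-SGD-RC.** Bu et al. (2021), Ullah et al. (2026) and Zhang (2026) randomize only the clipping weight. Their analyses reveal the norm estimate to the adversary and charge for the realized length of the contribution. Theorem 3(3) shows that contributions of length $O(C)$ cannot give a sublinear backward pass. Our analysis keeps the randomness hidden.

**Amplification by compression.** The closest privacy result is that of Chen et al. (2024). They apply one secret coordinate mask to an explicitly computed, exactly clipped vector, and approach the Rényi guarantee of the Gaussian mechanism. In our setting neither the vector nor its norm is available, and each mask depends on the earlier ones. The fact that Gaussian smoothing hides small centered noise up to second order is also used in sampling (Das et al., 2023).

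**Forrelation.** Aaronson and Ambainis (2018) introduced the exponent $1-1/(2L)$ for the classical simulation of $L$ quantum queries. Bravyi et al. (2021) attain it by sampling sparse approximations of quantum states. Our norm estimator adapts their idea. Bansal and Sinha (2021) and Sherstov et al. (2021) proved the matching query lower bound, which we use as a black box. Our additions are that the sparse vector can itself be released at almost no extra privacy cost, and that clipping inherits the lower bound.

## 3 Preliminaries

Datasets are neighbors if one is obtained from the other by adding an example.

**Definition 1.** An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in O]\le e^\varepsilon\Pr[\mathcal M(D')\in O]+\delta$ for all neighbors $D,D'$ and all events $O$.

**Rényi divergence.** For $a>1$, let $D_a(P\|Q)=\frac1{a-1}\ln\mathbb E_Q(dP/dQ)^a$. It is nondecreasing in $a$, additive on products, and does not increase under post-processing. The quantity $e^{(a-1)D_a}$ is jointly convex. For Gaussians, $D_a(\mathcal N(x,s^2I)\|\mathcal N(0,s^2I))=a\|x\|^2/(2s^2)$. For $p>1$, Hölder's inequality gives (Mironov, 2017)

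$$
D_a(P\|Q)\le\frac{a-1/p}{a-1}\,D_{pa}(P\|H)+D_{\frac{pa-1}{p-1}}(H\|Q).\tag{1}
$$

**Privacy accounting.** For an integer $\alpha\ge2$, sampling rate $q$ and noise multiplier $\sigma$, the moments accountant charges each step of DP-SGD

$$
\varepsilon_\alpha(q,\sigma)=\frac1{\alpha-1}\ln\sum_{k=0}^{\alpha}\binom\alpha k q^k(1-q)^{\alpha-k}e^{k(k-1)/(2\sigma^2)}\tag{2}
$$

(Mironov et al., 2019). Rényi bounds add under adaptive composition. A bound $\varepsilon_0$ on $D_\alpha$ in both directions implies $(\varepsilon_0+\frac{\ln(1/\delta)}{\alpha-1},\delta)$-DP (Mironov, 2017).

**Computational model.** The network processes each example separately and is a composition of $L$ stages, numbered from the output. Each stage outputs $T$ tokens, of any width. Once the forward pass is complete, backpropagation is the linear recursion

$$
u_{l+1}=F_lu_l,\qquad g=\sum_{l=1}^L G_lu_l .
$$

Here $u_l=(u_{l,1},\dots,u_{l,T})$ is the gradient of the loss with respect to the output of stage $l$. The maps $F_l$ and $G_l$ are the transposed Jacobians of that stage with respect to its input and the $N$ parameters. We set $F_L=0$, and $u_1$ is given.

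**Definition 2.** A *token VJP* (vector–Jacobian product) evaluates $(F_lv,G_lv)$ for one stage $l$ and one vector $v$ supported on a single token.

An ordinary backward pass makes $LT$ token VJPs. In a transformer of width $d$, a stage can consist of attention, the MLP, and the next block's query, key and value projections. A token VJP then costs $O(d^2+Td)$ operations, which is the order of one token's share of the dense pass.

**Assumption 1.** For each example, the algorithm is given valid bounds $\beta_l\ge\|F_l\|_{\rm op}$ and $\gamma_l\ge\|G_l\|_{\rm op}$. They may depend on that example and on the current weights.

Put $\lambda_{L+1}=0$ and $\lambda_l=\gamma_l+\beta_l\lambda_{l+1}$, which we may take to be positive for $l\le L$. Replacing $u_l$ by $\lambda_lu_l$, and rescaling the maps accordingly, leaves $g$ unchanged and gives

$$
\|F_l\|_{\rm op}+\|G_l\|_{\rm op}\le1 .\tag{3}
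$$

We use this normalization throughout. Then $\Lambda:=\|u_1\|$ is a known upper bound on $\|g\|$, and its looseness is

$$
\kappa=\max\Big(1,\ \frac{\Lambda}{\max(C,\|g\|)}\Big).
$$

## 4 Proposed Method

The basic routine randomly rounds the length of each short token to $0$ or $\Delta$. It then backpropagates only the tokens that survive.

**Algorithm 1: Sparse-Backward$(u,\zeta)$**

1. Set $y=0$, $M=\max(1,\|u\|^2/\zeta)$ and $\rho=2(M/\sqrt T)^{1/L}$.
2. For $l=1,\dots,L$, stopping early if $u=0$:
   - Set $\Delta=\min\big(\|u\|/(\rho\sqrt T),\ \zeta/\|u\|\big)$.
   - Independently for each token with $0<\|u_t\|<\Delta$, set $\tilde u_t=\Delta u_t/\|u_t\|$ with probability $\|u_t\|/\Delta$, and $\tilde u_t=0$ otherwise. For all other tokens, set $\tilde u_t=u_t$.
   - With one token VJP per nonzero $\tilde u_t$, update $y\leftarrow y+G_l\tilde u$ and $u\leftarrow F_l\tilde u$.
3. Return $y$.

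The first term in $\Delta$ limits how fast the backward signal grows. The second limits the privacy loss.

The output of Sparse-Backward$(u_1,\zeta)$ has mean $g$, but its length can be much larger than $\|g\|$. To estimate $\|g\|^2$ we therefore use the inner product of two independent outputs. Fix $\eta\in(0,1]$, a failure probability $\tau\in(0,1/2]$ and an integer order $\alpha\ge2$. Set

$$
A=\max(1,\alpha/\sigma^2),\qquad \zeta_0=\frac{\eta^2}{4000L^2A}.
$$

**Algorithm 2: Clipping-Weight$(u_1)$**

1. Set $r=\max(\Lambda,C)$ and $R=1+\lfloor\log_2(r/C)\rfloor$. Let $K$ be the least odd integer that is at least $8\ln(RT/\tau)$.
2. Let $\hat n$ be the median of $K$ independent copies of $\langle y,y'\rangle$, where $y,y'$ are independent outputs of Sparse-Backward$(u_1,\zeta_0r^2)$.
3. If $\hat n<r^2/8$ and $r>2C$, halve $r$ and return to step 2.
4. Return $w=C\big/\sqrt{\max(C^2,\ \hat n+\eta r^2/16)}$.

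**Algorithm 3: DP-SGD-RB.** Repeat for $S$ steps:

1. Include each example in the batch independently with probability $q$.
2. For each example $i$ in the batch, run the forward pass. With fresh randomness, compute $w_i=$ Clipping-Weight$(u_1)$ and then $y_i=$ Sparse-Backward$(w_iu_1,\zeta_0C^2)$.
3. Pass $\sum_i y_i+\mathcal N(0,\sigma^2C^2I)$ to the optimizer.

The vectors $y_i$ themselves are never clipped.

## 5 Privacy Analysis and Accounting

Only the noisy sums are released. In particular, the rounding choices and the running time remain secret.

### 5.1 Privacy Analysis

**Theorem 1.** Under Assumption 1, for all $L$, $T$ and $\delta\in(0,1)$, Algorithm 3 is $(\varepsilon,\ \delta+e^\varepsilon S\tau)$-DP with

$$
\varepsilon=S\,\varepsilon_\alpha\Big(q,\frac{\sigma}{\sqrt{1+\eta}}\Big)+\frac{\ln(1/\delta)}{\alpha-1}.
$$

The key step is that a sparse pass costs almost no more privacy than its mean would. Write $s=\sigma C$, and let $Z$ be an independent standard Gaussian vector.

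**Proposition 1.** Assume (3). Let $y=$ Sparse-Backward$(u,\zeta_0C^2)$, and suppose that $\|\mathbb Ey\|\le C$. For every integer $2\le k\le\alpha$,

$$
D_k(y+sZ\,\|\,sZ)\le\frac{(1+\eta)k}{2\sigma^2}.
$$

**Proof sketch.** Turn the rounding on one stage at a time. Given the earlier stages, the new error is a contraction applied to independent centered scalars with variances $v_t\le\Delta\|u_t\|$. Under Gaussian noise, each scalar contributes divergence of order $v_t^2$ rather than $v_t$. We have $\sum_tv_t^2\le\zeta^2$, although $\sum_tv_t$ can be of order $\zeta\sqrt T$. The masks depend on one another, so we combine the stages using (1) instead of composition. Appendix A has the full proof.

### 5.2 Privacy Accounting

No new accountant is needed. One evaluates (2) at $\sigma/\sqrt{1+\eta}$ and chooses $\tau\ll\delta e^{-\varepsilon}/S$.

The parameter $A$ is small for every order that certifies a given $\varepsilon$. Keeping only the term $k=\alpha$ in (2) shows that $\alpha/\sigma^2\le2\varepsilon+4\ln(1/q)$.

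## 6 Compute Gains and Lower Bounds

**Theorem 2.** Under Assumption 1, the following hold for each example processed by Algorithm 3.

1. With probability at least $1-\tau$, the weight satisfies $(1-\eta)c\le w\le c$, where $c=\min(1,C/\|g\|)$.
2. We have $\mathbb E[y\mid w]=wg$ and $\mathbb E[\|y-wg\|^2\mid w]\le\eta^2\sigma^2C^2\sqrt T$.
3. The expected number of token VJPs is
$$
O\Big(L\,R\log\frac{RT}{\tau}\cdot\Big(\frac{A\kappa^2}{\eta^2}\Big)^{1/L}\,T^{1-\frac1{2L}}\Big).
$$

For a batch of size $B$, item 2 bounds the total rounding variance by $\eta^2B\sqrt T/N$ times the total variance of the Gaussian noise. This ratio is at most $\eta^2$ whenever $B\sqrt T\le N$.

For item 3, suppose that $L$ is fixed, that $\kappa\le T^{1/4-b}$ for a constant $b>0$, and that $A$, $R$, $1/\eta$ and $\log(1/\tau)$ are $T^{o(1)}$. Then all the backward work together is at most a $T^{-2b/L+o(1)}$ fraction of one ordinary backward pass.

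For the lower bounds, call an algorithm *black-box* if it sees only the stage outputs from the forward pass, the vector $u_1$, the norm bounds, and the answers to its token VJPs. It may be adaptive and randomized, and its other computation is free.

**Theorem 3.** Fix $L$. There is a constant $c_L>0$ with the following property. Consider a black-box algorithm that is run on one example and makes at most $Q$ token VJPs in expectation on every input with $\Lambda\le2C$.

1. Suppose that on all such inputs its output has mean within $c_LC$ of $\mathrm{clip}(g)$, and variance at most $VC^2$ in each coordinate. Then $Q=\tilde\Omega\big(T^{1-1/(2L)}/(1+V)\big)$.
2. If $L\ge2$ and this accuracy is required only when $\|g\|\le C$, then $Q=\tilde\Omega\big(T^{1-1/L}/(1+V)\big)$.
3. Suppose that on all such inputs it computes a vector $y$ with $\|\mathbb Ey-\mathrm{clip}(g)\|\le C/2$ and $\mathbb E\|y\|^2\le VC^2$. Then $Q\ge T/(4V)$.

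When $\Lambda\le2C$, the output $y+sZ$ of our method has bias at most $(\eta+2\tau)C$. Its variance in each coordinate is at most $(\sigma^2+2)C^2$, by Lemma 1 below and because $w\in[0,1]$. Theorems 2 and 3(1) therefore match up to logarithmic factors for fixed $L$, $\sigma$, $\alpha$ and small constant $\eta$ and $\tau$.

Item 2 shows that the saving must shrink with depth even when clipping is inactive. Item 3 shows that any sublinear method must allow contributions much longer than $C$.

**Proof sketch.** Two backward signals each pass through $L$ stages that alternate hidden signs with Hadamard transforms. They are added at the last stage. The squared norm of their sum contains the $2L$-fold Forrelation of the signs. The clipping weight therefore reveals this quantity.

## 7 Conclusion

At fixed depth, and given norm bounds that are tight up to constants, a DP-SGD step needs $\tilde\Theta(T^{1-1/(2L)})$ black-box token VJPs for an example. The privacy noise absorbs the error caused by skipping the rest.

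We report no experiments and claim no speedup for current deep models. For $L=17$ and $T=4096$, the factor $T^{-1/(2L)}$ is only about $0.78$, before constants and repetitions. We also do not reduce activation memory. Three questions remain open.

1. **Deep residual networks.** Can skip connections or white-box access give large savings when $L$ is comparable to $\log T$?
2. **Conditioning.** Is the factor $\kappa^{2/L}$ necessary?
3. **Other private updates.** For updates that need not reproduce clipping, the optimal exponent lies between $1-1/L$ and $1-1/(2L)$. What is its value?

## Appendix A: Theory

### A.1 Properties of a sparse pass

Define $J_{L+1}=0$ and $J_l=G_l+J_{l+1}F_l$. By (3) and induction, $\|J_l\|_{\rm op}\le1$. Exact backpropagation from $u$ returns $J_1u$.

Consider a run of Sparse-Backward$(u,\zeta)$. Let $u_l$ and $\tilde u_l$ now denote its vectors before and after rounding at stage $l$, and let $\Delta_l$ be the threshold. After an early stop, all of these are zero. Since $J_l\tilde u_l=G_l\tilde u_l+J_{l+1}u_{l+1}$, summing over $l$ gives

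$$
y=J_1u+\sum_{l=1}^LJ_l(\tilde u_l-u_l).
$$

Rounding changes each token only along its own direction. These directions are orthogonal, because they lie in different tokens. Hence

$$
y=J_1u+\sum_{l=1}^LW_l\xi_l,\qquad\|W_l\|_{\rm op}\le1,\tag{4}
$$

where $W_l$ is determined by the earlier stages and $\xi_{l,t}=\|\tilde u_{l,t}\|-\|u_{l,t}\|$.

Given the earlier stages, the $\xi_{l,t}$ are independent and centered. They satisfy $|\xi_{l,t}|\le\Delta_l$ and have variances $v_{l,t}\le\Delta_l\|u_{l,t}\|$. The definition of $\Delta_l$ gives $\Delta_l\|u_l\|\le\zeta$. It also gives $\Delta_l^2\le\zeta/(\rho\sqrt T)\le\zeta$, because $\rho\ge T^{-1/2}$. Thus, for every history,

$$
\xi_{l,t}^2\le\zeta,\qquad\sum_tv_{l,t}^2\le\zeta^2,\qquad\sum_tv_{l,t}\le\Delta_l\sqrt T\,\|u_l\|\le\zeta\sqrt T.\tag{5}
$$

**Lemma 1.** The output has mean $J_1u$. Its covariance $\Sigma$ satisfies $\|\Sigma\|_F\le L\zeta$ and $\operatorname{tr}\Sigma\le L\zeta\sqrt T$. The expected number of token VJPs is at most $3LM^{1/L}T^{1-1/(2L)}$.

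*Proof.* The summands in (4) are martingale differences. Hence the mean is $J_1u$, and

$$
\Sigma=\sum_l\mathbb E\big[W_l\operatorname{diag}(v_l)W_l^\top\big].
$$

Both bounds on $\Sigma$ follow from (5).

The claimed cost equals $\frac32\rho LT$, which is trivial if $\rho>1$. Suppose that $\rho\le1$. Given the earlier stages,

$$
\mathbb E\|u_{l+1}\|^2\le\mathbb E\|\tilde u_l\|^2=\|u_l\|^2+\sum_tv_{l,t}\le(1+1/\rho)\|u_l\|^2 .
$$

Therefore $\mathbb E\|u_l\|^2\le M\zeta(2/\rho)^{L-1}$ for all $l\le L$. The conditional expected number of surviving tokens at stage $l$ is at most

$$
\sum_t\frac{\|u_{l,t}\|}{\Delta_l}\le\frac{\sqrt T\,\|u_l\|}{\Delta_l}\le\rho T+\frac{\sqrt T\,\|u_l\|^2}{\zeta}.
$$

Since $(2/\rho)^L=\sqrt T/M$, the last term has expectation at most $\rho T/2$. Summing over the stages gives the bound. ∎

### A.2 Proof of Proposition 1

**Lemma 2.** Let $\xi$ be a centered scalar with variance $v$ and $\xi^2\le\zeta$. If $a$ is an even positive integer with $a\zeta\le s^2$, then

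$$
D_a(\xi+sZ\,\|\,sZ)\le\frac{a^2v^2}{2s^4}.
$$

*Proof.* The likelihood ratio at $z$ is $\mathbb E_\xi\exp\big(\xi z/s^2-\xi^2/(2s^2)\big)$. Expanding its $a$-th power with independent copies $\xi^{(1)},\dots,\xi^{(a)}$ and integrating over $z$ gives

$$
e^{(a-1)D_a}=\mathbb E\exp\Big(s^{-2}\sum_{i<j}\xi^{(i)}\xi^{(j)}\Big).
$$

We use the averaging argument of Hoeffding (1963). A uniformly random perfect matching of $\{1,\dots,a\}$ contains each pair with probability $1/(a-1)$. By Jensen's inequality and independence of disjoint pairs, the right side is at most $(\mathbb Ee^X)^{a/2}$, where $X=(a-1)\xi^{(1)}\xi^{(2)}/s^2$.

We have $|X|\le1$ and $\mathbb EX=0$. Hence

$$
\mathbb Ee^X\le1+\mathbb EX^2\le\exp\big((a-1)^2v^2/s^4\big),
$$

which proves the lemma. ∎

**One stage.** Let $\zeta=\zeta_0C^2$. For $0\le l\le L$, let $H_l$ be the law of

$$
\mathbb Ey+\sum_{j\le l}W_j\xi_j+sZ .
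$$

Then $H_0=\mathcal N(\mathbb Ey,s^2I)$, and $H_L$ is the law of $y+sZ$.

Fix the history before stage $l$. With $Z'$ a fresh standard Gaussian, consider the randomized map

$$
x\mapsto W_lx+s(I-W_lW_l^\top)^{1/2}Z'.
$$

It sends $\xi_l+\mathcal N(0,s^2I_T)$ to $W_l\xi_l+\mathcal N(0,s^2I_N)$, and it sends $\mathcal N(0,s^2I_T)$ to $\mathcal N(0,s^2I_N)$. By post-processing, additivity, Lemma 2 and (5), the conditional divergence of order $a$ is at most $a^2\zeta^2/(2s^4)$.

The history has the same law under $H_l$ and $H_{l-1}$. Joint convexity therefore gives

$$
D_a(H_l\|H_{l-1})\le\frac{a^2\zeta_0^2}{2\sigma^4}\qquad\text{for even }a\le\sigma^2/\zeta_0.\tag{6}
$$

**All stages.** Choose an even integer $n\in[L+2L/\eta,\ 5L/\eta]$. This interval has length at least $2$. Put $m=n-L$ and $a_l=kn/(m+l)$, so that $a_L=k$ and $a_0\le(1+\eta/2)k$. Let $Q_0=\mathcal N(0,s^2I)$.

Apply (1) with $a=a_l\ge2$ and $p=m+l$. Its coefficient is at most $2$, and its last order is at most $a_{l-1}$. Thus

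$$
D_{a_l}(H_l\|Q_0)\le2D_{kn}(H_l\|H_{l-1})+D_{a_{l-1}}(H_{l-1}\|Q_0).
$$

The order $kn$ is even and at most $5L\alpha/\eta\le\sigma^2/\zeta_0$, so (6) applies. Summing over $l$,

$$
D_k(H_L\|Q_0)\le\frac{25L^3k^2\zeta_0^2}{\eta^2\sigma^4}+\frac{(1+\eta/2)k}{2\sigma^2}.
$$

Since $A^2\ge k/\sigma^2$, the first term is at most $\eta k/(4\sigma^2)$. ∎

### A.3 Proof of Theorem 2

Let $\nu=\max(C,\|g\|)$. Consider a round of Algorithm 2 with $r\ge\nu$, as holds in the first round. By Lemma 1, $\langle y,y'\rangle$ has mean $\|g\|^2$ and variance

$$
2g^\top\Sigma g+\|\Sigma\|_F^2\le3L\zeta_0r^4 .
$$

By Chebyshev's inequality, its error exceeds $\eta r^2/16$ with probability at most $768L\zeta_0/\eta^2<1/4$. By Hoeffding's inequality, the median satisfies

$$
\big|\hat n-\|g\|^2\big|\le\eta r^2/16\tag{7}
$$

except with probability $e^{-K/8}\le\tau/(RT)$.

If (7) holds and the routine continues, then $\|g\|^2<3r^2/16$ and $r>2C$. Hence $r/2\ge\nu$, and the argument applies to the next round. There are at most $R$ rounds. So with probability at least $1-\tau/T$, every round has $r\ge\nu$ and satisfies (7).

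**Item 1.** On this event, the final round has $r\le2C$ or $\|g\|^2\ge r^2/16$. In both cases $r\le4\nu$. By (7),

$$
\nu^2\le\max(C^2,\ \hat n+\eta r^2/16)\le(1+2\eta)\nu^2 .
$$

The claim follows because $c=C/\nu$ and $(1+2\eta)^{-1/2}\ge1-\eta$.

**Item 2.** Apply Lemma 1 to the final pass, and use $L\zeta_0\le\eta^2\sigma^2$.

**Item 3.** There are at most $2KR+1$ passes. If no earlier round has violated (7), then a pass has $M\le\kappa^2/\zeta_0$. This follows from $r\ge\nu$ for the estimation passes, and from $w\le C/\nu$ for the final pass.

Passes after a violation cost at most $LT$ each, and a violation has probability at most $1/T$. By Lemma 1, the expected total is therefore at most

$$
(2KR+1)\Big(3L(\kappa^2/\zeta_0)^{1/L}\,T^{1-1/(2L)}+L\Big).
$$

This is the stated bound, since $(4000L^2)^{1/L}=O(1)$. ∎

### A.4 Proof of Theorem 1

For the reverse direction of the divergence, we use the following result.

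**Theorem (W.-K. Chen, 2023, Theorem 1).** Let $f:\mathbb R^N\to\mathbb R$ be convex, with $\mathbb Ee^{tf(Z)}<\infty$ for all $t>0$. Then $\Phi(t)=t^{-1}\ln\mathbb Ee^{tf(Z)}$, extended by $\Phi(0)=\mathbb Ef(Z)$, is convex on $\mathbb R$.

**Lemma 3.** Let $P$ be the law of $x+sZ$, where $x$ takes finitely many values. Then $D_\alpha(Q_0\|P)\le D_\alpha(P\|Q_0)$.

*Proof.* The function $f(z)=\ln\frac{dP}{dQ_0}(sz)$ is the logarithm of a finite sum of exponentials of affine functions. It is therefore convex and Lipschitz. For this $f$,

$$
\Phi(1-\alpha)=-D_\alpha(Q_0\|P),\qquad\Phi(1)=0,\qquad\Phi(\alpha)=\tfrac{\alpha-1}{\alpha}D_\alpha(P\|Q_0).
$$

The slope of $\Phi$ over $[1-\alpha,1]$ is at most its slope over $[1,\alpha]$. This is the claim. ∎

Fix neighboring datasets. Define an idealized run in which the extra example's weight $w$ is replaced by $\min(w,C/\|g\|)$ before each final pass. By Theorem 2(1), the real and idealized runs can be coupled to agree except with probability $S\tau$.

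Fix the history of released outputs. Let $\mathcal L$ be the likelihood ratio, with respect to $Q_0$, of the extra example's idealized contribution plus $sZ$, given that the example is sampled. Proposition 1 applies for each value of the weight. By convexity,

$$
\mathbb E_{Q_0}\mathcal L^k\le\exp\Big(\frac{(1+\eta)k(k-1)}{2\sigma^2}\Big)\qquad(k=0,1,\dots,\alpha).
$$

After sampling, the likelihood ratio is $1-q+q\mathcal L$. Expanding its $\alpha$-th power and comparing with (2) bounds the divergence from $Q_0$ by $\varepsilon_\alpha(q,\sigma/\sqrt{1+\eta})$. The contribution takes finitely many values, so Lemma 3 gives the same bound in the other direction.

The other examples contribute an independent vector with the same law on both datasets. Adding it is post-processing. Composition and conversion now show that the idealized pair of runs satisfies the $(\varepsilon,\delta)$ inequalities in both directions. Undoing the coupling adds at most $e^\varepsilon S\tau$ to $\delta$. ∎

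### A.5 Proof of Theorem 3

Take $C=1$ and let $e=(1,\dots,1)/\sqrt T$. For items 1 and 2 we may assume that $T$ is a power of two, by leaving fewer than half of the tokens unused. Let $\mathsf H$ be the symmetric orthogonal Hadamard matrix. For $z_1,\dots,z_k\in\{\pm1\}^T$, put $\mathsf D_j=\operatorname{diag}(z_j)$ and

$$
\mathrm{forr}_k(z)=e^\top\mathsf D_1\mathsf H\mathsf D_2\mathsf H\cdots\mathsf H\mathsf D_k\,e\in[-1,1].
$$

**Theorem (Bansal and Sinha, 2021).** For each fixed $k\ge2$ there is a constant $\delta_k\in(0,1)$ such that the following holds. Any randomized algorithm that distinguishes $\mathrm{forr}_k(z)\ge\delta_k$ from $|\mathrm{forr}_k(z)|\le\delta_k/2$, with error at most $1/3$, must query $\tilde\Omega(T^{1-1/k})$ of the signs.

Set $\delta_1=1$ and $c_L=\min(\delta_L,\delta_{2L})/100$.

We specify each hard network by its maps $F_l$ and $G_l$. Its forward stages are their transposes, its loss is linear, and its parameters are zero. The example consists of the signs. All stage outputs are zero, and neither $u_1$ nor the norm bounds depend on the signs. The algorithm therefore learns about the signs only through token VJPs.

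**Item 1.** Give each token three channels, and write a backward signal as $(a,b,c)\in(\mathbb R^T)^3$. Let $u_1=(e,e,e)$, so that $\Lambda=\sqrt3$. For $l<L$, set $G_l=0$ and

$$
F_l(a,b,c)=(\mathsf H\mathsf D_la,\ \mathsf H\mathsf D_{2L+1-l}b,\ c).
$$

At the last stage, set

$$
G_L(a,b,c)=\Big(\frac{\mathsf H\mathsf D_La+\mathsf D_{L+1}b}{\sqrt2},\ \langle e,c\rangle\Big).
$$

These maps satisfy (3). A token VJP at stage $l$ and token $t$ can be answered from the two signs $z_l(t)$ and $z_{2L+1-l}(t)$.

The gradient is $g=((\psi+\phi)/\sqrt2,\ 1)$, where

$$
\psi=\mathsf H\mathsf D_L\cdots\mathsf H\mathsf D_1e,\qquad\phi=\mathsf D_{L+1}\mathsf H\mathsf D_{L+2}\cdots\mathsf H\mathsf D_{2L}e .
$$

Both are unit vectors, and $\langle\psi,\phi\rangle=\mathrm{forr}_{2L}(z)$. Hence $\|g\|^2=2+\mathrm{forr}_{2L}(z)\ge1$, and the last coordinate of $\mathrm{clip}(g)$ equals

$$
\big(2+\mathrm{forr}_{2L}(z)\big)^{-1/2}.
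$$

The derivative of $(2+x)^{-1/2}$ has magnitude at least $\frac12\,3^{-3/2}$ on $[-1,1]$. So this coordinate differs by at least $\delta_{2L}/21$ between the two cases of the promise, while the algorithm's bias is at most $\delta_{2L}/100$.

By Chebyshev's inequality, averaging $n=O_L(1+V)$ independent runs decides the promise with error at most $1/10$. These runs query at most $2nQ$ signs in expectation. Aborting after $20nQ$ queries adds at most $1/10$ to the error. The theorem of Bansal and Sinha with $k=2L$ gives the bound.

**Item 2.** Use one channel and $u_1=e$. Set $F_l=\mathsf H\mathsf D_l$ and $G_l=0$ for $l<L$, and set $G_La=\langle e,\mathsf D_La\rangle$. Then $g=\mathrm{forr}_L(z)$ and $|g|\le1$. The same averaging argument applies with $k=L$.

**Item 3.** Use one channel and $u_1=e$. Set $F_l=I$ and $G_l=0$ for $l<L$, and set $G_L=\operatorname{diag}(z)$ for a uniformly random $z\in\{\pm1\}^T$. Then $g=z/\sqrt T=\mathrm{clip}(g)$, so the bias assumption gives $\mathbb E\langle y,g\rangle\ge1/2$.

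Let $U$ be the set of tokens queried at stage $L$, and let $g_U$ be the restriction of $g$ to $U$. Given the algorithm's coins and the answers it received, the remaining signs are uniform. By Cauchy–Schwarz,

$$
\tfrac12\le\mathbb E\langle y,g\rangle=\mathbb E\langle y,g_U\rangle\le\sqrt{\mathbb E\|y\|^2\cdot\mathbb E|U|/T}\le\sqrt{VQ/T}.
$$

Hence $Q\ge T/(4V)$. ∎
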